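# Matroids, Fairness, and a Little Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of colored elements is $(\alpha,\beta)$-balanced if every color makes up between an $\alpha$ and a $\beta$ fraction of it. For two general matroids, only approximation algorithms are known for finding a largest balanced common independent set, and perfect balance is intractable already with two colors. We ask whether this hardness survives when the constraint has some slack. With two colors it does not: for all fixed $\alpha<1/2<\beta$, we find an exactly optimal, exactly balanced solution in deterministic polynomial time. The same holds for any number of colors if $\alpha=0$ and $\beta>1/2$. Every other nontrivial choice of parameters requires exponentially many oracle queries. The dependence of our exponent on the slack is optimal up to logarithmic factors.

## 1 Introduction

Fairness requirements usually come with a tolerance. A school district may ask that neither of two groups receive more than 55% of the seats, but it will rarely ask for an even split. Chierichetti et al. [2019] modeled such requirements as $(\alpha,\beta)$-balance constraints on top of matroid constraints. For two matroids and two colors, they find a balanced common independent set of size at least $\frac23\mathrm{OPT}-3$, for every $\alpha$ and $\beta$. As evidence that the optimum is hard to find, they point to Exact Matching and to a reduction with many colors.

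Both pieces of evidence concern very tight constraints. This suggests a question that, to our knowledge, has not been considered: *does the problem become exactly solvable once the balance constraint has slack?*

Slack does not help in any obvious way. In a bipartite graph, one long alternating cycle can move the number of red edges from far below the permitted range to far above it. Moreover, every optimal solution may lie on the boundary of the range, so an error of one element can change the answer.

**Our contributions.** We answer the question for all parameters. Fix a set $C$ of at least two colors and rationals $\alpha\le 1/|C|\le\beta$. (Otherwise only the empty set is balanced.) We show that a largest $(\alpha,\beta)$-balanced common independent set of two matroids, given by independence oracles, can be found in polynomial time **if and only if**

- (a) $\alpha=0$ and $\beta>1/2$, or
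- (b) $|C|=2$ and $\alpha<1/2<\beta$.

For example, forbidding any color to exceed 51% is tractable, while forbidding any color to exceed 50% is not.

The main result is the algorithm. For $\beta=1/2+\delta$ it is deterministic, allows any number of colors, and takes time $n^{O(\delta^{-1}\log^2(2/\delta))}$ on $n$ elements (Corollary 12). It also decides whether two matroids of rank $s$ have a common base whose number of red elements lies in a given interval of length $w$, in time $n^{\tilde O(s/w)}$ (Corollary 13). Theorem 14 gives the lower bounds, including one of $2^{\Omega(1/\delta)}$ queries.

The algorithm guesses a few elements of the solution, builds a well-balanced set that may be one element short, and rounds it to the nearest common base. The analysis has two parts. First, a single small guess makes the strong components of the exchange graph have small diameter at *all* remaining feasible bases simultaneously. Second, under this condition a well-balanced set is either very near a base or very far from every base. A discrete continuity argument excludes the second alternative.

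**Related work.** One line of work gives up some elements in order to control the colors. With two colors, losing one element suffices. This follows from the patching technique of Berger et al. [2011]; see also Yuster [2012] and Aharoni et al. [2017]. Chekuri et al. [2011] give randomized approximation schemes for a constant number of budgets. For arbitrarily many colors, Balasubramanian et al. [2026] round any fractional common independent set with a loss of $O(\log n)$ per color. Bandyapadhyay et al. [2023] give approximation and exponential-time algorithms for $(\alpha,\beta)$-balanced matchings. None of these methods finds the optimum in polynomial time.

A second line prescribes the exact number of red elements in a common base. For linearly represented matroids this takes randomized polynomial time [Camerini et al., 1992], and a preprint of Du [2026] gives a deterministic algorithm for bipartite matchings. For general matroids the problem is intractable by results of Hörsch et al. [2024]; see also Doron-Arad et al. [2024]. Our lower bounds adapt the hidden-base constructions in those papers.

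Closest in spirit is the work of Dürr et al. [2023], which builds on El Maalouly [2023]. Given a bipartite graph that has a perfect matching with $k$ red edges, they find one with between $k/3$ and $k$ red edges, using small improving cycles and one guessed edge. We also combine small improvements with guessing. Our algorithm applies to all matroids, needs no promise, and decides feasibility for any interval of linear length. Our guess is constructed by region growing, a technique of Leighton and Rao [1999] and Seymour [1995].

## 2 Preliminaries

Let $M_1$ and $M_2$ be matroids on a set $E$ of $n$ elements, with rank functions $r_1$ and $r_2$. Each element has a color in $C$, where $2\le|C|\le n$. We write $S_c$ for the set of elements of $S$ with color $c$. Logarithms are binary.

**Definition 1** (Balance [Chierichetti et al., 2019]). A set $S$ is *$(\alpha,\beta)$-balanced* if $\alpha|S|\le|S_c|\le\beta|S|$ for all $c\in C$. It is *$\beta$-limited* if it is $(0,\beta)$-balanced.

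To look for a solution of size $s$, we truncate both matroids to rank $s$. Accordingly, an *instance* is a pair of matroids of rank $s$ that have a common base. The word *base* means a common base, and a base of $M_i$ alone is an *$M_i$-base*.

**Definition 2** (Exchange graph). For a base $B$, the digraph $D(B)$ has vertex set $E$. For $y\in B$ and $x\notin B$, it has the arc $(y,x)$ if $B-y+x$ is an $M_1$-base, and the arc $(x,y)$ if $B-y+x$ is an $M_2$-base.

We use two classical facts.

**(F1)** [Schrijver, 2003, Chapter 39]. Let $B$ be an $M_i$-base and $|B'|=|B|$. Call a perfect matching between $B\setminus B'$ and $B'\setminus B$ *valid* if $B-y+x$ is an $M_i$-base for each of its pairs $y,x$. If $B'$ is an $M_i$-base, then a valid matching exists. If exactly one valid matching exists, then $B'$ is an $M_i$-base.

**(F2)** [Frank, 1981]. For $\omega:E\to\mathbb Z$, a base of maximum weight can be found in polynomial time. For any such base $B$, we can write $\omega=\omega_1+\omega_2$ so that $B$ has maximum $\omega_i$-weight among the $M_i$-bases, for $i=1,2$.

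## 3 Warmup: Losing one element

We first show how to move between two bases in small steps while missing at most one element. The argument is essentially that of Berger et al. [2011]. We prove it in the form we need.

Fix a base $B$ and a set $R\subseteq E$. Give a vertex *gain* $1$ if it is in $R\cap B$, gain $-1$ if it is in $R\setminus B$, and gain $0$ otherwise. A closed walk in $D(B)$ is *positive* if the gains of its vertices, counted with multiplicity, have positive sum. Every positive closed walk contains a positive cycle.

**Lemma 3.** *Let $T$ be a base with $|T\cap R|<|B\cap R|$, and let $W\supseteq B\triangle T$. Then $D(B)$ has a positive cycle within $W$. Let $\Gamma=y_1x_1\cdots y_px_p$ be a shortest one, with all $y_i\in B$. Then $B\triangle\Gamma$ is a base, and the sets*
$$B_j=(B\setminus\{y_1,\dots,y_j\})\cup\{x_1,\dots,x_{j-1}\},\qquad 1\le j\le p,$$
*are common independent sets.*

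*Proof.* By (F1), disjoint cycles of $D(B)$ cover exactly $B\triangle T$. Their total gain is positive, so one of them is positive.

Let $N_1$ consist of the arcs $(y_i,x_i)$, and let $N_2$ consist of the other arcs of $\Gamma$. Suppose that $M_1$ has a second valid matching $N_1'$ on the vertices of $\Gamma$. In the multigraph $N_1+N_1'+2N_2$, every in-degree and out-degree is two. An arc of $N_1'\setminus N_1$ and a segment of $\Gamma$ form a cycle shorter than $\Gamma$. Extend this cycle to a decomposition of the multigraph into cycles.

Each vertex lies on exactly two of these cycles, so at most one of them visits all of $\Gamma$. The others are shorter than $\Gamma$ and hence not positive. If $g>0$ is the gain of $\Gamma$, summing gives $2g\le g$, a contradiction. Thus $N_1$ is the unique valid matching for $M_1$, and likewise $N_2$ for $M_2$.

Every subset of $N_i$ is then the unique valid matching on its own vertices. By (F1), exchanging along it gives an $M_i$-base. This shows that $B\triangle\Gamma$ is a base, and that each $B_j$ lies in an $M_1$-base and in an $M_2$-base. □

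**Lemma 4.** *Let $B$ and $T$ be bases, $R\subseteq E$, and $\theta$ an integer with $|T\cap R|\le\theta\le|B\cap R|$. In polynomial time we can find common independent sets $B=A_0,A_1,\dots,A_q$ such that:*

1. *each step adds at most one element and removes at most one element;*
2. *$|A_j|\ge s-1$ and $B\cap T\subseteq A_j\subseteq B\cup T$ for all $j$;*
3. *$\theta\le|A_j\cap R|\le|B\cap R|$ for all $j$, and $|A_q\cap R|=\theta$.*

*Proof.* If $|B\cap R|>\theta$, take $\Gamma$ from Lemma 3 with $W=B\triangle T$. It is a shortest positive closed walk within $W$, so dynamic programming finds it. The gains of the pairs $\{y_i,x_i\}$ have positive sum. Rotate the indices to start just after a minimum prefix sum, so that all prefix sums become nonnegative. Then none of $B_1,\dots,B_p$ has more elements of $R$ than $B$ does, and the base $B\triangle\Gamma$ has fewer.

List these sets, followed by $B\triangle\Gamma$, and repeat from that base. The number of elements of $R$ changes by at most one per step. Stop when it first equals $\theta$. □

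With two colors, Lemma 4 reproduces the color counts of any base up to one missing element. The difficulty lies in recovering that element, since an augmenting path may change the colors completely.

## 4 Losing nothing

We solve a slightly more general problem. We are given an instance of rank $s$, a number $w$ with $1\le w\le s$, and integer caps $u_c$ satisfying
$$u_c+u_{c'}\ge s+w\qquad\text{for all distinct } c,c'\in C. \tag{1}$$
A base $B$ is *feasible* if $|B_c|\le u_c$ for all $c$. The task is to find a feasible base or report that none exists.

Assume for now that $w\ge224$. Define
$$t=\lfloor w/224\rfloor,\qquad d=8t,\qquad m_c=u_c-14d.$$
The *excess* of a set $A$ is $\mathrm{ex}(A)=\max_c(|A_c|-m_c)$. A base is feasible exactly when its excess is at most $14d$. By (1), distinct colors satisfy $m_c+m_{c'}\ge s$. Therefore
$$|A|\le s\ \text{ and }\ |A_c|\ge m_c\quad\Longrightarrow\quad \mathrm{ex}(A)=|A_c|-m_c. \tag{2}$$
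This will let us attend to one color at a time.

We call the vertex sets of the strong components of $D(B)$ the *blocks*. The next lemma is the standard Dulmage–Mendelsohn decomposition for matroid intersection.

**Lemma 5.** *The blocks $K$ and the numbers $\rho(K)=|B\cap K|$ do not depend on the base $B$. For $i=1,2$, the $M_i$-bases with exactly $\rho(K)$ elements in every block $K$ are the bases of a matroid, whose oracle can be simulated in polynomial time.*

*Proof.* No arc of $D(B)$ enters a set $U$ if and only if $B\cap U$ spans $U$ in $M_1$ and $B\setminus U$ spans $E\setminus U$ in $M_2$. This is equivalent to $r_1(U)+r_2(E\setminus U)=s$, which does not mention $B$. Such sets determine reachability, and hence the blocks.

Order the blocks topologically, and let $U_j$ be the union of the first $j$ of them. No arc enters $U_j$, so every base has $r_1(U_j)$ elements in $U_j$ and $r_2(E\setminus U_j)$ elements outside it. This determines $\rho$. For $i=1$, the required matroid is $\bigoplus_j (M_1|U_j)/U_{j-1}$. For $i=2$, use the chain of complements in the same way. □

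The algorithm uses two operations on instances.

- To *split* an instance, replace its matroids by those of Lemma 5. The bases stay the same, and each exchange graph loses exactly the arcs between different blocks.
- To *pin* a subset $Z$ of some base, contract $Z$ in both matroids and add its elements back as coloops. The bases that remain are those containing $Z$. Their exchange graphs lose exactly the arcs incident to $Z$.

A *nearest base* to a set $A$ is a base maximizing $|A\cap B|$. It can be found by (F2).

**Algorithm 1** Finding a feasible base

1. **for** each $Z$ contained in some base, with $|Z|\le(s/t)\log^2(s/t)$, **do**
2. &emsp;Starting from the input instance, pin $Z$ and then split.
3. &emsp;For each color $c$, find a base $X(c)$ with the fewest elements of color $c$.
4. &emsp;**if** some $X(c)$ is feasible, **return** it.
5. &emsp;Let $X$ be any of these bases, and let $c$ be a color with $|X_c|>u_c$.
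6. &emsp;**if** $X(c)$ has at most $m_c$ elements of color $c$ **then**
7. &emsp;&emsp;Apply Lemma 4 from $X$ to $X(c)$ with $R=E_c$ and $\theta=m_c$. Let $I$ be the last set.
8. &emsp;&emsp;Find a nearest base to $I$. **if** it is feasible, **return** it.
9. **return** "no feasible base."

Call a base $B$ *compact* if, for all $a,b$ in the same block, $D(B)$ has a path from $a$ to $b$ with at most $d$ arcs. Such a path stays inside the block, so splitting does not affect compactness.

We first show that a good $Z$ exists. Region growing makes any one base compact. Because the blocks are shared by all bases, a single potential function pays for all of them.

**Lemma 6.** *If a feasible base exists, then there is a set $Z$ with $|Z|\le(s/t)\log^2(s/t)$ such that, after pinning $Z$, a feasible base still exists and every feasible base is compact.*

*Proof.* Start with $Z=\emptyset$. Suppose that, with $Z$ pinned, some feasible base $B$ is not compact. We add elements of $B$ to $Z$, so $B$ survives the step.

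Choose $a,b$ in a block $K$ such that the distance from $a$ to $b$ in $D(B)$ exceeds $8t$. Inside $K$, the out-ball of radius $4t$ around $a$ and the in-ball of radius $4t$ around $b$ are disjoint. One of them contains at most $\rho(K)/2$ elements of $B$. We assume it is the first. Otherwise, reverse all arcs in what follows.

Within $K$, the levels at distances $0,1,\dots,4t$ from $a$ are nonempty, and they lie alternately inside and outside $B$. Let $L_1,\dots,L_{2t}$ be the first $2t$ levels inside $B$, and put $V_j=|L_1|+\dots+|L_j|$. Then $V_t\ge t$ and $V_{2t}\le\rho(K)/2$. Since
$$\sum_{j=t+1}^{2t}\frac{|L_j|}{V_j}\le\ln\frac{V_{2t}}{V_t}\le\log\frac st,$$
some $j$ with $t<j\le2t$ satisfies $|L_j|\le (V_j/t)\log(s/t)$. Add $L_j$ to $Z$.

To bound the total number of added elements, consider the potential
$$\Phi(Z)=\sum_K\rho(K)\log\max\{1,\rho(K)/t\},$$
where the sum is over the blocks with $Z$ pinned. By Lemma 5 it depends only on $Z$, so we may measure its change using the current base $B$. Each element of $B$ contributes the logarithmic factor of its block.

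Let $Q\subseteq K$ be the union of all levels up to and including $L_j$. Every arc from $Q$ to $K\setminus Q$ starts in $L_j$. Hence each new block inside $K$ lies in $Q$ or in $K\setminus Q$. Each of the $V_j$ elements of $B\cap Q$ contributed $\log(\rho(K)/t)$ before the step. It now contributes at most $\log(V_j/t)\le\log(\rho(K)/t)-1$. No other contribution increases, so $\Phi$ drops by at least $V_j$.

Since $0\le\Phi\le s\log(s/t)$, the process terminates, and the values $V_j$ chosen in all steps sum to at most $s\log(s/t)$. The bound on $|Z|$ follows. □

Compactness has two consequences. The first is that a color count can be lowered without a large jump.

**Lemma 7.** *Let $B$ be a compact base, and suppose some base has fewer elements of color $c$. Then there is a base $B'$ with $|B_c|-2d\le|B'_c|<|B_c|$.*

*Proof.* Take $\Gamma$ from Lemma 3 with $R=E_c$ and $W=E$. Say it has $2p$ vertices and gain $g$, so that $g\le p$. It suffices to show that $g\le2d$.

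Suppose $g>2d$, and cut $\Gamma$ into two paths of $p$ vertices each. One of them has gain greater than $d$. Its ends lie in one block, so we can close it with a path that has fewer than $d$ inner vertices. This gives a positive closed walk with fewer than $p+d<2p$ vertices, contrary to the choice of $\Gamma$. □

The second consequence bounds the cost of rounding. Call a common independent set of size at least $s-2$ a *near-base*.

**Lemma 8.** *In a split instance, let $A$ be a near-base and let $B$ be a nearest base to $A$. If $B$ is compact, then $|A\setminus B|\le2d$.*

*Proof.* Apply (F2) to $B$ and the indicator function $\omega$ of $A$. Let $y\in B$ and $x\notin B$. For an arc $(y,x)$ we have $\omega_1(x)\le\omega_1(y)$. For an arc $(x,y)$ we have $\omega_2(x)\le\omega_2(y)$, and so
$$\omega_1(y)-\omega_1(x)\le\omega(y)-\omega(x)\le1.$$
Thus $\omega_1$ increases by at most one along any arc. By compactness, its values within a block differ by at most $d$.

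Extend $A$ to an $M_i$-base $A\cup P_i$, where $P_i\cap A=\emptyset$ and $|P_i|\le2$. Since the instance is split, $P_1$ and $P_2$ have equally many elements in each block. Hence $\omega_1(P_1)-\omega_1(P_2)\ge-2d$. Also $\omega_2=-\omega_1$ on $P_2$. Therefore
$$|A\cap B|=\omega_1(B)+\omega_2(B)\ge\omega_1(A\cup P_1)+\omega_2(A\cup P_2)\ge|A|-2d.\qquad\square$$

Say that a near-base $A$ *rounds to* a base $B$ if $|A\setminus B|\le2d$. In that case $|B\setminus A|\le2d+2\le3d$. Call $A$ *roundable* if it rounds to some base.

Lemma 8 does not immediately give roundability, because the nearest base could be infeasible and therefore fail to be compact. However, roundability cannot be lost in small steps while the excess stays low.

**Lemma 9.** *Consider a split instance in which every feasible base is compact. Let $A_0,\dots,A_q$ be near-bases of excess at most $11d$, where $A_0$ is a base and $|A_j\setminus A_{j-1}|\le1$ for all $j\ge1$. Then every $A_j$ is roundable.*

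*Proof.* The base $A_0$ is roundable. Suppose $A_{j-1}$ is roundable, and let $B$ be a nearest base to $A_j$. Then $|A_j\setminus B|\le2d+1$, so $|B\setminus A_j|\le2d+3\le3d$. It follows that $\mathrm{ex}(B)\le14d$. Thus $B$ is feasible, hence compact, and Lemma 8 improves the bound to $|A_j\setminus B|\le2d$. □

It remains to connect the algorithm's set $I$ to a feasible base. A direct walk may let the excess grow too large. When this happens we bring the excess back down, and we show that the detour still makes progress toward $I$.

**Lemma 10.** *Consider a split instance in which a feasible base exists and every feasible base is compact. Suppose that, for each color $c$, some base has at most $m_c$ elements of color $c$. Then every common independent set $I$ with $|I|\ge s-1$ and $\mathrm{ex}(I)\le0$ is roundable.*

*Proof.* Suppose $I$ is not roundable. Then $|I|=s-1$.

*Walking toward $I$.* Choose $a,b$ so that $I+a$ is an $M_1$-base and $I+b$ is an $M_2$-base. Temporarily add an element $z$ parallel to $a$ in $M_1$ and parallel to $b$ in $M_2$. Then $I+z$ is a base of the enlarged instance.

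Let $B$ be any base of the original instance, and let $R\subseteq E$ and $\theta$ satisfy $|I\cap R|\le\theta\le|B\cap R|$. Apply Lemma 4 with $T=I+z$, and delete $z$ from every set. The result is a sequence of near-bases of the original instance. It satisfies properties 1 and 3 of Lemma 4, and each of its sets lies between $B\cap I$ and $B\cup I$. We call it the *$(R,\theta)$-walk from $B$*.

*A starting point.* Call a base *central* if its excess is at most $3d$. We claim that a feasible base $B$ of minimum excess is central. Otherwise, let $c$ be a color attaining its excess. Lemma 7 gives a base $B'$ with $m_c<|B'_c|<|B_c|$. By (2), $B'$ has smaller excess, a contradiction.

From now on, let $B$ be a central base maximizing $|B\cap I|$.

*Going out.* Take the $(E\setminus I,0)$-walk from $B$. Its last set is contained in $I$ and misses at most one element of $I$. If the excess stayed below $8d$ throughout, we could append $I$ to the walk, and Lemma 9 would show that $I$ is roundable.

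The excess rises by at most one per step, so there is a first set $A$ with excess $8d$. Say $|A_c|=m_c+8d$. Since $B$ is central, $|A\setminus B|\ge5d$. We have $A\setminus B\subseteq I$ and $B\cap I\subseteq A$, so $|A\cap I|\ge|B\cap I|+5d$. By Lemma 9, applied to the walk up to $A$, the set $A$ rounds to a base $B'$. This base satisfies
$$|B'\cap I|\ge|B\cap I|+3d,\qquad m_c+6d\le|B'_c|\le m_c+11d.$$

*Coming back.* Since $|I_c|\le m_c$, we can take the $(E_c,m_c)$-walk from $B'$. All its sets have between $m_c$ and $m_c+11d$ elements of color $c$. By (2), they have excess at most $11d$, and the last set $A'$ has excess $0$. By Lemma 9, $A'$ rounds to a base $B''$, which is therefore central. Since $A'\supseteq B'\cap I$,
$$|B''\cap I|\ge|B'\cap I|-2d\ge|B\cap I|+d.$$
This contradicts the choice of $B$. □

**Theorem 11.** *Let the caps satisfy (1), and put $\kappa=2s/w$. In deterministic time $n^{O(\kappa\log^2\kappa)}$ we can find a feasible base or decide that none exists.*

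*Proof.* If $w<224$, then $s=O(\kappa)$ and we try all sets of size $s$. Otherwise we run Algorithm 1. Each iteration takes polynomial time and $s/t\le224\kappa$, which gives the time bound. Any base it returns is feasible.

Suppose a feasible base exists, and consider the iteration for the set $Z$ of Lemma 6. Each $X(c)$ has at most $u_c$ elements of color $c$. If some $X(c)$ has at least $m_c$ of them, then it is feasible by (2), and the algorithm returns in line 4.

Otherwise, the hypotheses of Lemma 10 hold. Unless it has already returned, the algorithm reaches line 7. There $|I|\ge s-1$ and $|I_c|=m_c$, so $\mathrm{ex}(I)=0$ by (2). Hence $I$ is roundable. Every nearest base to $I$ then has excess at most $3d$, and the algorithm returns in line 8. □

**Corollary 12.** *Let $\beta=1/2+\delta$ with $0<\delta\le1/2$. For any number of colors, a largest $\beta$-limited common independent set of two matroids can be found in deterministic time $n^{O(\delta^{-1}\log^2(2/\delta))}$. In particular, cases (a) and (b) are solvable in polynomial time.*

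*Proof.* Try every size $s$ for which a common independent set exists. If $s<2/\delta$, use exhaustive search. Otherwise, truncate to rank $s$ and set $u_c=\lfloor\beta s\rfloor$. Any two caps sum to at least $s+2\delta s-2\ge s+\delta s$, so Theorem 11 applies with $w=\delta s$.

With two colors, a set is $(\alpha,\beta)$-balanced exactly when it is $\min\{\beta,1-\alpha\}$-limited. This reduces (b) to (a). □

**Corollary 13.** *Given an instance of rank $s$, a set $R\subseteq E$, and integers $0\le\ell<\ell+w\le s$, we can decide in time $n^{O(\kappa\log^2\kappa)}$, where $\kappa=2s/w$, whether some base $B$ has $\ell\le|B\cap R|\le\ell+w$.*

*Proof.* Use the color classes $R$ and $E\setminus R$, with caps $\ell+w$ and $s-\ell$. □

### 4.1 Hardness of the remaining cases

Our algorithm relies on the fact that no two balance constraints can be tight at once. Outside cases (a) and (b), two tight constraints can enforce an exact count.

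**Theorem 14.** *Consider randomized algorithms that succeed with probability at least $2/3$.*

*(i) Fix $|C|\ge2$ and rationals $0\le\alpha\le1/|C|\le\beta\le1$ satisfying neither (a) nor (b). For infinitely many $n$, finding a largest $(\alpha,\beta)$-balanced common independent set requires $2^{\Omega(n)}$ oracle queries.*

*(ii) As $\delta\to0$, finding a largest $(1/2+\delta)$-limited common independent set requires $2^{\Omega(1/\delta)}$ queries, for two colors and every $n\ge2/\delta$.*

*Proof.* Let $P=\{p\in[\alpha,\beta]^C:\sum_cp_c=1\}$. For (i), we first find a rational $p\in P$ and a nonzero integer vector $v$ with coordinate sum zero, such that $p+\tau v\in P$ only for $\tau=0$, and $p_c>0$ whenever $v_c\ne0$. There are three cases.

- If $|C|=2$, then $P$ is the single point $p=(1/2,1/2)$. Take $v=(1,-1)$.
- If $|C|\ge3$ and $\alpha=0$, then $\beta\le1/2$. Set $p_1=p_2=\beta$, make the other coordinates equal, and take $v=e_1-e_2$.
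- If $|C|\ge3$ and $\alpha>0$, let $p$ be a vertex of $P$. At least $|C|-1$ of its coordinates equal $\alpha$ or $\beta$. If two coordinates $i,j$ equal the same bound, take $v=e_i-e_j$. Otherwise $|C|=3$ and, after reordering, $p_1=\alpha$ and $p_2=\beta$. Take $v=(1,1,-2)$.

Let $v^+$ and $v^-$ be the positive and negative parts of $v$, and let $\ell$ be their common coordinate sum. For an even $k$, create $k$ *switches*. Each has elements $a_1,\dots,a_\ell$ with color counts $v^+$, and elements $b_1,\dots,b_\ell$ with color counts $v^-$. The matroid $M_2$ allows at most one element from each pair $\{a_j,b_j\}$. The matroid $M_1$ allows at most one from each pair $\{b_j,a_{j+1}\}$, where $j<\ell$.

In addition, $M_1$ has a direct summand $N$ of rank $k$ on the *core*, which consists of the elements $a_1$ and $b_\ell$ of all switches. For $S\subseteq[k]$, let $T_S$ contain $a_1$ from the switches in $S$ and $b_\ell$ from the others. In the *null instance*, every $k$-subset of the core is an $N$-base except the sets $T_S$ with $|S|=k/2$. In the *$S^*$-instance*, where $|S^*|=k/2$, the set $T_{S^*}$ is an $N$-base as well. Two excluded sets share at most $k-2$ elements, so in each instance $N$ is a sparse paving matroid.

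Fix a positive integer $\lambda$ such that $\lambda p$ is integral and $\lambda p\ge v^++v^-$, and put $s=\lambda k$. Add elements that are coloops of both matroids, with color counts $sp-\frac k2(v^++v^-)$. Both matroids now have rank $s$, and $n=O(k)$.

A base takes exactly one element from each pair. It therefore takes either all the $a_j$ or all the $b_j$ of each switch. If it takes the $a_j$ from precisely the switches in $S$, its color counts are $sp+(|S|-k/2)v$. It is thus balanced exactly when $|S|=k/2$. The optimum is $s$ in every $S^*$-instance, and less than $s$ in the null instance.

A query distinguishes the $S^*$-instance from the null instance only if it meets the core in exactly $T_{S^*}$. Suppose an algorithm makes at most $q$ queries. For some $S^*$, its run on the null instance makes such a query with probability at most $q/\binom{k}{k/2}$. Success on both instances requires this probability to be at least $1/3$. Hence $q=2^{\Omega(k)}$, which proves (i).

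For (ii), let $k$ be the largest even integer below $1/\delta$. Use $v=(\ell,-\ell)$ with $\ell=\lfloor n/(2k)\rfloor$, add no coloops, and pad to $n$ elements with loops. The first color makes up a fraction $|S|/k$ of a base. Since $1/k>\delta$, a base is $(1/2+\delta)$-limited exactly when $|S|=k/2$, and the same argument applies. □

For $\delta=n^{-\gamma}$ with fixed $0<\gamma<1$, Corollary 12 and Theorem 14 together show that the query complexity is $2^{\tilde\Theta(n^\gamma)}$.

The construction also shows that Corollary 12 does not extend to weighted objectives. Fix a rational $\beta\in(1/2,1)$, and take $p=(\beta,1-\beta)$ and $v=(1,-1)$. Give elements of the first color weight $2$ and all others weight $1$. A $\beta$-limited common independent set has weight at most $(1+\beta)s$, with equality only for a base with $|S|=k/2$. Finding a heaviest such set therefore requires $2^{\Omega(n)}$ queries.

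## 5 Conclusions

We have determined for which balance constraints the maximum-size matroid intersection problem can be solved exactly in polynomial time. With two colors, perfect balance is the only hard case. With more colors, the tractable constraints are exactly the upper limits above one half.

The constants in our exponent are large, and we make no claim that the algorithm is practical. Two questions remain open. One is whether the running time can be improved to $f(\delta)\cdot n^{O(1)}$, which our lower bound permits. The other is whether the method extends to matchings in non-bipartite graphs.
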